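# Boundedness of alternating descent is undecidable for Tikhonov regularised matrix factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider objectives $\frac12\|Ax\|^2+\frac12\|By\|^2+\frac12\|xy-w\|^2$, where $x,y$ are matrices and $A,B$ are general linear operators that may have non-trivial null-spaces. Convergence theorems for alternating schemes on such objectives assume that the iterates are bounded. We construct one objective, with rational data, for which no algorithm can decide from a rational starting point whether this assumption holds. The same objective serves for alternating least squares, for proximal alternating minimisation, and for the forward-backward scheme of Nikolova and Tan, with any admissible constant step-sizes. For a second objective, all level sets below the threshold proposed by Nikolova and Tan are compact, whereas boundedness is undecidable at initial values arbitrarily little above it. The proof makes the iterates follow a prescribed differential equation as they move along an unbounded valley.

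## 1 Introduction

This work concerns the minimisation of

$$J(x,y)=\tfrac12\|Ax\|^2+\tfrac12\|By\|^2+\tfrac12\|xy-w\|^2, \tag{1}$$

where $x$ and $y$ are real matrices of compatible sizes, $w$ is a data matrix, and $A$ and $B$ are linear operators on spaces of matrices. The data term is biconvex. If $A$ or $B$ has a non-trivial null-space, as difference operators do, then $J$ is not coercive.

The classical method for (1) is alternating least squares (ALS), which minimises $J$ in $x$ and in $y$ in turn. Proximal alternating minimisation (PAM) [1] adds a proximal term to each subproblem. The alternating block coordinate proximal forward-backward descent (ABC-PFB) of Nikolova and Tan [15] takes gradient steps on the regularisers and proximal steps on the data term. For proximal schemes, the Kurdyka-Łojasiewicz property gives convergence of the iterates as soon as they are bounded [1, 4, 16].

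Boundedness is thus the hypothesis left to verify. It is Assumption (B) in [15], where it is approached through the threshold

$$s:=\inf\{J(x,y)\mid Ax=0,\ By=0\}. \tag{2}$$

When the level sets below $s$ are compact, every sequence with $J(x^0,y^0)<s$ is bounded. We ask how far a criterion of this kind can be improved.

Boundedness of gradient trajectories is known for several non-coercive problems, such as linear networks and matrix sensing under a restricted isometry condition [11]. It is also known that minimising sequences, or gradient iterates, may escape to infinity in tensor approximation [6] and matrix completion [11]. Such examples leave open the possibility of an exact test.

The hardness results for gradient methods in [5, 8] concern decidable problems. Undecidability is known for general polynomial vector fields, for boundedness of the interval of existence [9, 10] and for stability [13, 18]. There the dynamics can be designed freely. Here the iteration is prescribed, it decreases a quartic polynomial of the special form (1), and each half-step solves a linear least-squares problem.

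We prove the following facts for each of the three schemes, with any admissible constant step-sizes.

1. For one fixed objective (1) with rational data, boundedness from a given rational starting point is undecidable. This holds even under the promise that the iterates either converge to a global minimiser or tend to infinity, and that the outcome is constant on a given ball around the starting point (Theorem 1 and Corollary 1).
2. For this objective and rational step-sizes, the convergent sequences admit no computable bound on the norm of their limit, or on the number of iterations needed to come within distance $1$ of it (Corollary 1).
3. For a second objective, every sequence with initial value below $s$ is bounded. For each $\varepsilon>0$, boundedness is undecidable among initial values in $(s,s+\varepsilon)$ (Theorem 2).

To our knowledge, no undecidability result has been published for these schemes on (1). Our matrices are large, and $A,B,w$ are specially constructed. We claim nothing about generic data, the Hadamard model of [15, Section 6], or schemes that linearise the data term.

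The mechanism is as follows. Along a valley where $xy$ is nearly constant, alternating descent behaves like a gradient flow whose metric contains the term $\|\dot x y\|^2$. For factors of size $T$, this term can be of order $T^4$ in some directions and of order $T^2$ in others. We arrange that the only cheap direction, apart from rescaling the factors, is a prescribed vector field.

Several ingredients have known antecedents. A suitable metric turns a system with a strict Lyapunov function into a gradient system [2]. Unipotent matrices can encode arithmetic [3]. We also use the energy identity for Gauss-Seidel splittings [12], a variant of the balance invariant of [7], and Richardson's method of penalising non-integer arguments of a Diophantine polynomial [17].

**Outline of the paper** Section 2 describes the schemes and the vector fields that we use. Section 3 associates an objective with a vector field, and section 4 shows that the iterates follow this field. Undecidability is proved in section 5. Section 6 treats the threshold (2).

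**Notations** Norms are Euclidean for vectors, Frobenius for matrices, and induced for operators. We write $z=(x,y)$. The adjoint of an operator $A$ is $A^*$, and $\operatorname{lev}_{\le r}J=\{z\mid J(z)\le r\}$. Iterations are performed in exact arithmetic.

## 2 Preliminaries

### 2.1 Three alternating schemes

Set $P=\alpha_1I+\beta A^*A$ and $Q=\alpha_2I+\beta B^*B$. The optimality conditions for one iteration $(x,y)\mapsto(x^+,y^+)$ read

$$\begin{aligned}
P(x^+-x)+A^*Ax+(x^+y-w)y^{\mathrm T}&=0,\\
Q(y^+-y)+B^*By+(x^+)^{\mathrm T}(x^+y^+-w)&=0.
\end{aligned}\tag{3}$$

Here $(\alpha_1,\alpha_2,\beta)$ equals $(1/\tau_1,1/\tau_2,0)$ for ABC-PFB, $(1/\tau_1,1/\tau_2,1)$ for PAM, and $(0,0,1)$ for ALS.

**Assumption ($\tau$)** The step-sizes are constant and positive. For ABC-PFB, they satisfy $\tau_1\|A\|^2<2$ and $\tau_2\|B\|^2<2$, as in [15].

A *scheme* is one of the three methods, with step-sizes satisfying Assumption ($\tau$). No scheme increases $J$; for ABC-PFB this is [15, Proposition 2]. For every scheme there is $c_0>0$ such that

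$$2P-A^*A\succeq c_0A^*A,\qquad 2Q-B^*B\succeq c_0B^*B. \tag{4}$$

### 2.2 Pseudo-solutions

We use vector fields $f:\mathbb R^d\to\mathbb R^d$ of the following kind.

**Assumption ($f$)**

(a) $f=\varphi/\rho$, where $\varphi_1,\dots,\varphi_d,\rho$ are polynomials with rational coefficients and $\rho\ge1$ on $\mathbb R^d$;

(b) $f_1(\xi)\le\xi_1-\frac18$ for all $\xi$.

Any field satisfying (a) can be made to satisfy (b) by adding a first coordinate with $\xi_1'=\xi_1(1-\xi_1)-\frac18$.

**Definition 1.** *Let $t_0\ge1$, $u_0=\log t_0$, and $\xi^0\in\mathbb R^d$ with $\xi_1^0>0$. A pseudo-solution from $(t_0,\xi^0)$ is a locally Lipschitz curve $\xi$, defined on an interval with left endpoint $u_0$, such that $\xi(u_0)=\xi^0$, $\xi_1>0$ throughout, and*

$$\|\xi'(u)-f(\xi(u))\|\le e^{-u}\quad\text{for almost every }u.$$

*The pair $(t_0,\xi^0)$ is admissible if every pseudo-solution from it satisfies $\|\xi(u)\|\le e^u$.*

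## 3 The objective associated with a vector field

### 3.1 Construction

Let $f$ satisfy Assumption ($f$). Choose an integer $D\ge\max\{\deg\rho+2,\ \max_i\deg\varphi_i+1\}$ and set $M=3D+1$. An integer $N\ge2$, depending only on $f$, will be fixed in subsection 3.2. We use parameters $q=(u,\theta,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^d$ and write

$$t=e^u,\qquad T=t^M,\qquad p=\xi_1t^{-N}.$$

Let $\mathcal M$ consist of all monomials in $(t,\xi)$ of degree at most $M$, together with $t^{-1},\dots,t^{-N}$ and $p$. The coordinates of $\zeta\in\mathbb R^{\mathcal M}$ are written $\zeta[\mu]$, and this notation is extended linearly to the span of $\mathcal M$. The vector of values of these monomials at $(t,\xi)$ is denoted by $\bar\zeta$.

We define finitely many pairs $(a,b)$, each made of a row and a column depending linearly on $\zeta$.

*Product pairs.* Write each monomial of degree $2,\dots,M$ as $\mu=\mu'\mu''$, where $\mu'$ is one of the variables $t,\xi_i$. Add the relations

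$$1=t\cdot t^{-1},\qquad t^{-j}=t^{-1}\cdot t^{1-j}\quad(2\le j\le N),\qquad p=\xi_1\cdot t^{-N}.$$

For each relation $\mu=\mu'\mu''$, take

$$a=(\zeta[1],\,-\zeta[\mu']),\qquad b=(\zeta[\mu],\,\zeta[\mu''])^{\mathrm T}.$$

*Steering pairs.* For $i=1,\dots,d$, take, with $\zeta[\cdot]$ applied entrywise,

$$a=\zeta\big[t^{M-D}(1,\ \xi_i,\ t)\big],\qquad b=\zeta\big[t^{M-D}(t\varphi_i-t\rho\xi_i,\ t\rho,\ -\varphi_i)\big]^{\mathrm T}.$$

Every pair satisfies $a(\bar\zeta)b(\bar\zeta)=0$. Let $Z(\zeta)$ be the block diagonal matrix having one block

$$\begin{pmatrix}0&a&0\\0&0&b\\0&0&0\end{pmatrix}$$

for each pair, and call its size $n-1$. Every coordinate of $\zeta$ is, up to sign, an entry of $Z(\zeta)$. In each block of $Z(\zeta)Z(\zeta')$, the only possibly non-zero entry is the upper right corner $a(\zeta)b(\zeta')$. In particular, $Z(\bar\zeta)^2=0$.

Define the $n\times n$ matrices

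$$X_\pm(\zeta)=\operatorname{diag}\big(\zeta[1]I\pm Z(\zeta),\ \zeta[p]\big),\qquad w=\operatorname{diag}(1,\dots,1,0).$$

Let $A$ and $B$ be the orthogonal projectors of $\mathbb R^{n\times n}$ whose null-spaces are the ranges of $X_+$ and $X_-$, respectively. They have rational entries. These data define $J$ through (1).

The valley is parametrised by

$$\Phi(q)=\big(e^\theta X_+(\bar\zeta),\ e^{-\theta}X_-(\bar\zeta)\big).$$

At $(x,y)=\Phi(q)$ we have

$$Ax=0,\qquad By=0,\qquad xy=\operatorname{diag}(I,p^2),\qquad J(x,y)=\tfrac12p^4. \tag{5}$$

Thus $\min J=0$, and the minimum is attained at $\Phi(q)$ when $\xi_1=0$.

### 3.2 Facts on $J$ near the valley

Put $\Gamma=\|X_+(\bar\zeta)\|^2=\|X_-(\bar\zeta)\|^2$. There is $C_0$, depending only on $f$ and $N$, such that for $t\ge1$ and $\|\xi\|\le t$,

$$T^2\le\Gamma\le C_0T^2,\qquad\|\nabla_q\Gamma\|\le C_0T^2. \tag{6}$$

The scale $\theta$ will be controlled through

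$$\Theta(q)=\tfrac12(\alpha_1e^{2\theta}-\alpha_2e^{-2\theta})\Gamma+(n-1)\theta.$$

**Lemma 1.** *There is $\bar\theta$, depending only on $f$, $N$ and the scheme, with the following property. Let $q^0=(u_0,0,\xi^0)$ and $q=(u,\theta,\xi)$ satisfy $0\le u_0\le u$, $\|\xi^0\|\le e^{u_0}$ and $\|\xi\|\le e^u$. If $|\Theta(q)-\Theta(q^0)|\le1$, then $|\theta|\le\bar\theta$.*

*Proof.* For ALS, $\Theta=(n-1)\theta$. For the other schemes, (6) gives $|\Theta(q)|\le C_1\Gamma(q)$ with $C_1=1+C_0|\alpha_1-\alpha_2|$. If $\theta\ge0$, this implies $\alpha_1e^{2\theta}\le\alpha_2+2C_1$. The case $\theta\le0$ is symmetric. □

We work in the region

$$\mathcal Q=\{q\mid t\ge t_*,\ |\theta|\le\bar\theta,\ \xi_1>0,\ \|\xi\|\le t\}.$$

**Conventions** Until the end of section 4, $C$ and the constants in $O(\cdot)$ depend only on $f$, $N$ and the scheme. The symbol $\Lambda$ stands for a quantity $Ct^\kappa\ge1$ whose **exponent depends only on $f$**. Both $C$ and $\Lambda$ may increase from one occurrence to the next.

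Only finitely many exponents occur below. We fix $N$ larger than twice each of them, so that $N$ and $J$ do not depend on the scheme. Given a scheme, we then take $t_*$ so large that all the quantities $C/t$ and $\Lambda t^{-N/2}$ are as small as needed on $\mathcal Q$. Since $0<p\le t^{1-N}$, this also covers $\Lambda p^{1/2}$.

Within distance $1$ of $\mathcal Q$, the derivatives of order at most two of $\Phi$, $\Theta$, $p$ and $f$ are $O(\Lambda)$. Write $\Phi'$ for the derivative of $\Phi$ at $q$. The entries $e^\theta$, $e^\theta t$ and $e^\theta\xi_i$ occur in $x$ up to sign, so $\|v\|\le\Lambda\|\Phi'v\|$ for all $v$.

Split the objective as

$$J=\tfrac12\|\mathcal R\|^2+V,\qquad V(x,y)=\tfrac12(xy)_{nn}^2,$$

where $\mathcal R(x,y)$ lists $Ax$, $By$ and all entries of $xy-w$ except the $(n,n)$ entry. At $(x,y)=\Phi(q)$, let $R$ be the derivative of $\mathcal R$, and set

$$S=R^*R,\qquad L(\dot x,\dot y)=\big(P\dot x+\dot xyy^{\mathrm T},\ Q\dot y+x^{\mathrm T}(x\dot y+\dot xy)\big),\qquad\mathcal G=\Phi'^*L\Phi'.$$

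The operators $L$ and $\mathcal G$ need not be symmetric. Since $\mathcal R\circ\Phi=0$, we have $R\Phi'=0$.

**Lemma 2** (Conditioning)**.** *For $q\in\mathcal Q$ and every $\delta=(\dot x,\dot y)$,*

(a) $2\langle L\delta,\delta\rangle-\|R\delta\|^2\ge\|\delta\|^2/\Lambda$;

(b) $\operatorname{dist}(\delta,\operatorname{range}\Phi')\le\Lambda\|R\delta\|$;

(c) $\|R(\delta-L^{-1}S\delta)\|\le(1-1/\Lambda)\|R\delta\|$.

*In particular, $\langle\mathcal Gv,v\rangle\ge\|v\|^2/\Lambda$, and $L^{-1}$ and $\mathcal G^{-1}$ have norm at most $\Lambda$.*

*Proof.* (a) We have $\|R\delta\|^2\le\|A\dot x\|^2+\|B\dot y\|^2+\|\dot xy+x\dot y\|^2$. By (4), the left side of (a) is at least

$$c_0\|A\dot x\|^2+c_0\|B\dot y\|^2+\|\dot xy\|^2+\|x\dot y\|^2.$$

The leading block of $y$, of size $n-1$, has inverse $e^\theta(I+Z(\bar\zeta))$. Hence the leading block of $\dot x$ is $O(\Lambda\|\dot xy\|)$. Write $\dot x=X_+(\zeta)+A\dot x$. Every coordinate of $\zeta$ can be read from the leading block of $X_+(\zeta)$, so $\|\dot x\|\le\Lambda(\|\dot xy\|+\|A\dot x\|)$. The same argument applies to $\dot y$.

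(b) Put $\epsilon=\|R\delta\|$. Change $\delta$ by $O(\epsilon)$ to bring it into $\ker A\times\ker B$, and then subtract a suitable element of $\operatorname{range}\Phi'$. We may thus assume that

$$\delta=\big(e^\theta X_+(\zeta),\ e^{-\theta}X_-(\zeta')\big),\qquad\zeta[1]=\zeta[t]=\zeta[\xi_i]=0\ \ (1\le i\le d),\qquad\|R\delta\|\le\Lambda\epsilon.$$

The leading block of $\dot xy+x\dot y$ is

$$\zeta'[1]I+Z\big(\zeta-\zeta'+\zeta'[1]\bar\zeta\big)-\big(Z(\zeta)Z(\bar\zeta)+Z(\bar\zeta)Z(\zeta')\big).$$

These three terms have disjoint supports, so each is $O(\Lambda\epsilon)$. The first two give $\zeta-\zeta'=O(\Lambda\epsilon)$. The third then gives, for each product pair,

$$\zeta[\mu]-\mu''\zeta[\mu']-\mu'\zeta[\mu'']=O(\Lambda\epsilon).$$

An induction with $M-1$ steps yields $\zeta[\mu]=O(\Lambda\epsilon)$ for all monomials in $(t,\xi)$ of degree at most $M$. The relation $1=t\cdot t^{-1}$ gives the same bound for $\zeta[t^{-1}]$. In the relations defining $t^{-2},\dots,t^{-N}$, the coefficients $\mu',\mu''$ are at most $1$. These steps therefore increase the constant in $\Lambda$ but not its exponent. One further step bounds $\zeta[p]$. Thus $\delta=O(\Lambda\epsilon)$.

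(c) By (b) and $R\Phi'=0$, we have $\|R\delta\|^2=\langle S\delta,\delta\rangle\le\Lambda\|S\delta\|\,\|R\delta\|$. Hence $\delta_1=L^{-1}S\delta$ satisfies $\|\delta_1\|\ge\|R\delta\|/\Lambda$. Now apply (a) in the identity

$$\|R(\delta-\delta_1)\|^2=\|R\delta\|^2-\big(2\langle L\delta_1,\delta_1\rangle-\|R\delta_1\|^2\big).$$

The last assertions follow from (a) and $\|v\|\le\Lambda\|\Phi'v\|$. □

## 4 General facts on the iterates

### 4.1 One iteration

**Definition 2.** *A point $z$ is attached to a parameter $q$ with $\xi_1>0$ if $\delta=z-\Phi(q)$ satisfies*

$$\|R\delta\|<p^{5/2},\qquad\|\Phi'^*L\delta\|<p^{9/2}.$$

If $q\in\mathcal Q$, attachment implies

$$\|\delta\|\le\Lambda p^{5/2}. \tag{7}$$

Indeed, Lemma 2(b) gives $\delta=\Phi'v+\delta_1$ with $\delta_1=O(\Lambda p^{5/2})$, and then $\mathcal Gv=\Phi'^*L(\delta-\delta_1)=O(\Lambda p^{5/2})$.

**Proposition 1.** *Let $z$ be attached to $q\in\mathcal Q$. Then (3) has a unique solution $z^+$. It is attached to a parameter $q^+=q+\Delta q$ such that $\Delta q=O(\Lambda p^3)$ and*

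$$\mathcal G\,\Delta q=-2p^3\nabla p+O(\Lambda p^{9/2}). \tag{8}$$

*Proof.* The map $\mathcal R$ is quadratic and vanishes at $\Phi(q)$. The gradient of $\frac12\|\mathcal R\|^2$ at $z$ is therefore $S\delta+O(\Lambda\|\delta\|^2)$.

At $\Phi(q)$, the quadratic form $(xy)_{nn}$ has value $p^2$ and gradient $O(p)$. Since $\|\delta\|\le p$, it follows that $\nabla V(z)=\nabla V(\Phi(q))+O(p^2\|\delta\|)$ and $\nabla V(\Phi(q))=O(p^3)$. Thus

$$\nabla J(z)=S\delta+\nabla V(\Phi(q))+O(\Lambda p^{9/2})=O(\Lambda p^{5/2}).$$

Write $z=(x,y)$ and $\Delta z=z^+-z=(\Delta x,\Delta y)$. Equations (3) become

$$\begin{aligned}
P\Delta x+\Delta x\,yy^{\mathrm T}&=-\nabla_xJ(z),\\
Q\Delta y+(x^+)^{\mathrm T}x^+\Delta y&=-\nabla_yJ(z)-x^{\mathrm T}\Delta x\,y-\Delta x^{\mathrm T}(xy-w+\Delta x\,y).
\end{aligned}$$

By Lemma 2(a), the two diagonal blocks of $L$ are bounded below by $I/\Lambda$. The operator in the first equation differs from the first block by $O(\Lambda p^{5/2})$. Hence $\Delta x$ is unique and is $O(\Lambda p^{5/2})$. The same reasoning then applies to $\Delta y$. Since $xy-w=O(\Lambda p^2)$, we obtain

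$$L\Delta z=-S\delta-\nabla V(\Phi(q))+O(\Lambda p^{9/2}). \tag{9}$$

Define $\Delta q=\mathcal G^{-1}\Phi'^*L(\delta+\Delta z)$. We have $\Phi'^*S=0$, and $\Phi'^*\nabla V(\Phi(q))=2p^3\nabla p$ by (5). Together with attachment, this proves (8). Consequently $\Delta q=O(\Lambda p^3)$ and

$$p(q^+)=p\,(1+O(\Lambda p^2))>0. \tag{10}$$

The new displacement is

$$\delta^+=z^+-\Phi(q^+)=\delta+\Delta z-\Phi'\Delta q+O(\Lambda p^6)=O(\Lambda p^{5/2}).$$

By the definition of $\Delta q$, we have $\Phi'^*L\delta^+=O(\Lambda p^6)$. By (9) and Lemma 2(c),

$$\|R\delta^+\|\le(1-1/\Lambda)p^{5/2}+O(\Lambda p^3).$$

Evaluating $R$ and $\Phi'^*L$ at $q^+$ instead of $q$ changes these two bounds by $O(\Lambda p^{11/2})$. Since $\Lambda p^{1/2}$ is small, (10) shows that $z^+$ is attached to $q^+$. □

We next show that the increment points along $f$.

**Proposition 2** (Steering)**.** *The increment $\Delta q=(\Delta u,\Delta\theta,\Delta\xi)$ in Proposition 1 satisfies*

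(a) $\Delta u\ge p^3t^{-N}/\Lambda$ *and* $\|\Delta q\|\le Ct^D\Delta u$;

(b) $\|\Delta\xi-f(\xi)\Delta u\|\le Ct^{-2}\Delta u$;

(c) $|\Theta(q^+)-\Theta(q)|\le t^{-2}\Delta u$.

*Proof.* **Step 1: the form $\mathcal G$.** Let $(x,y)=\Phi(q)$. For $v=(v_u,v_\theta,v_\xi)$, put $\eta(v)=v_\xi-f(\xi)v_u$. Dots denote derivatives along $v$, so that $(\dot x,\dot y)=\Phi'v$. Write likewise $(\dot x',\dot y')=\Phi'v'$. Since $A\dot x=0$ and $B\dot y=0$,

$$\langle\mathcal Gv,v'\rangle=\alpha_1\langle\dot x,\dot x'\rangle+\alpha_2\langle\dot y,\dot y'\rangle+\langle\dot xy,\dot x'y\rangle+\langle\dot xy+x\dot y,\,x\dot y'\rangle. \tag{11}$$

With $Z=Z(\bar\zeta)$, we have

$$\dot xy=\operatorname{diag}\big(v_\theta I+\dot Z-\dot ZZ,\ v_\theta p^2+p\dot p\big),\qquad\dot xy+x\dot y=\operatorname{diag}(0,\,2p\dot p). \tag{12}$$

The corner of $\dot ZZ$ belonging to a product pair is $-\dot\mu'\mu''=O(T\|v\|)$. For the $i$th steering pair, the derivative of the factor $t^{M-D}$ contributes nothing, because $ab=0$. Its corner is therefore

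$$\dot ab=t^{2M-2D}(t\rho\,v_{\xi_i}-t\varphi_iv_u)=\sigma\,\eta_i(v),\qquad\sigma:=t^{2M-2D+1}\rho\ge T^2t^{-2D}.$$

All other entries of $\dot xy$, and all entries of $\dot x$ and $\dot y$, are $O(T\|v\|)$. Also $x\dot y'=O(T^2\|v'\|)$ and $p\dot p=O(\|v\|)$. Hence

$$\langle\mathcal Gv,v'\rangle=\sigma^2\langle\eta(v),\eta(v')\rangle+O(T^2\|v\|\,\|v'\|). \tag{13}$$

No factor $\Lambda$ occurs in this estimate.

**Step 2: the direction.** From now on, let $v=\Delta q/(2p^3t^{-N})$ and $\eta=\eta(v)$. By (8) and $p\le t^{1-N}$,

$$\mathcal Gv=g+\epsilon,\qquad g=\big(N\xi_1,\ 0,\ (-1,0,\dots,0)\big),\qquad\|\epsilon\|\le\Lambda t^{-N/2}. \tag{14}$$

In particular, $\|v\|\le\Lambda$.

The vector $\hat f=(1,0,f(\xi))$ satisfies $\eta(\hat f)=0$ and $\|\hat f\|\le Ct^D$. By Assumption ($f$)(b), $\langle g,\hat f\rangle=N\xi_1-f_1(\xi)\ge\frac18$. Testing (14) against $\hat f$ and using (13) gives

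$$1\le CT^2t^D\|v\|. \tag{15}$$

Testing against $(0,0,\eta)$ gives $\sigma^2\|\eta\|\le CT^2\|v\|+2$. With (15), this yields

$$\|\eta\|\le Ct^{5D-2M}\|v\|=Ct^{-D-2}\|v\|. \tag{16}$$

**Step 3: the scale.** Test (14) against $v'=(0,1,0)$, for which $(\dot x',\dot y')=(x,-y)$. The matrix $\dot Z-\dot ZZ$ has trace zero. Thus (11) and (12) give $\langle\mathcal Gv,v'\rangle=\langle\nabla\Theta,v\rangle+O(\Lambda p^3)$, and so

$$\langle\nabla\Theta,v\rangle=O(\Lambda t^{-N/2}). \tag{17}$$

We have $\partial_\theta\Theta=(\alpha_1e^{2\theta}+\alpha_2e^{-2\theta})\Gamma+n-1\ge1$. By (6), the other partial derivatives of $\Theta$ are $O(\partial_\theta\Theta)$. Hence

$$|v_\theta|\le C(|v_u|+\|v_\xi\|)+\Lambda t^{-N/2}.$$

The last term is at most $\|v\|/2$ by (15). It follows that $\|v\|\le C(t^D|v_u|+\|\eta\|)$. Using (16) and (15), we get

$$\|v\|\le Ct^D|v_u|,\qquad\|\eta\|\le Ct^{-2}|v_u|,\qquad|v_u|\ge1/\Lambda. \tag{18}$$

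**Step 4: the sign.** By Lemma 2,

$$0<\langle\mathcal Gv,v\rangle=v_u\langle g,\hat f\rangle-\eta_1+\langle\epsilon,v\rangle.$$

By (18), the last two terms have total modulus at most $|v_u|/16$. Therefore $v_u>0$, and (18) proves (a) and (b).

Finally, (17), (18) and Taylor's formula give

$$|\Theta(q^+)-\Theta(q)|\le\Lambda t^{-N/2}\Delta u+\Lambda\|\Delta q\|^2\le\Lambda(t^{-N/2}+p^3)\Delta u,$$

which proves (c). □

### 4.2 The whole sequence

**Proposition 3** (Simulation)**.** *Let $f$ satisfy Assumption ($f$), let $J$ be its associated objective, and fix a scheme. Let $(t_0,\xi^0)$ be admissible with $t_0\ge t_*$, and let $z^0$ be attached to $q^0=(\log t_0,0,\xi^0)$.*

*Then the iterates are uniquely defined. There are numbers $u_k\uparrow u_\infty\le\infty$ and a pseudo-solution $\xi$ from $(t_0,\xi^0)$ on $[u_0,u_\infty)$ such that $z^k$ is attached to some $q^k=(u_k,\theta_k,\xi(u_k))\in\mathcal Q$. Moreover:*

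(a) $e^{Mu_k}/C\le\|z^k\|\le Ce^{Mu_k}$;

(b) *if $u_\infty<\infty$, then $\xi_1(u_k)\to0$ and $z^k$ converges to a global minimiser of $J$.*

*Proof.* Suppose that $q^0,\dots,q^k\in\mathcal Q$ have been constructed, and write $t_j=e^{u_j}$. Proposition 1 gives $z^{k+1}$ and $q^{k+1}$, with $\xi_1^{k+1}>0$. By Proposition 2(a), $u_{k+1}>u_k$.

Interpolate the points $(u_j,\xi^j)$, $j\le k+1$, linearly. On $[u_j,u_{j+1}]$, Proposition 2(b) gives

$$\|\xi'(u)-f(\xi(u))\|\le Ct_j^{-2}+\Lambda\|q^{j+1}-q^j\|\le Ct_j^{-2}\le e^{-u},$$

where we used $u_{j+1}-u_j\le1$ and $t_j\ge t_*$. The interpolant is thus a pseudo-solution, and admissibility yields $\|\xi^{k+1}\|\le t_{k+1}$.

By Proposition 2(c),

$$|\Theta(q^{k+1})-\Theta(q^0)|\le\sum_{j\le k}e^{-2u_j}(u_{j+1}-u_j)\le e^2\int_{u_0}^\infty e^{-2u}\,du\le1.$$

Lemma 1 gives $|\theta_{k+1}|\le\bar\theta$. Hence $q^{k+1}\in\mathcal Q$, and the induction continues. Statement (a) follows from (6) and (7).

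If $u_\infty<\infty$, Proposition 2(a) shows that $\sum_k\|q^{k+1}-q^k\|<\infty$ and $p(q^k)\to0$. Thus $q^k$ converges to some $q^\infty$ with $\xi_1=0$. By (7), $z^k\to\Phi(q^\infty)$, which is a global minimiser by (5). □

## 5 An objective for which boundedness is undecidable

### 5.1 A vector field that searches for integer roots

We use the Davis-Putnam-Robinson-Matiyasevich theorem [14]. For every recursively enumerable set $\mathcal K\subset\mathbb N$, there is $\Pi\in\mathbb Z[\omega_0,\dots,\omega_m]$ such that $\nu\in\mathcal K$ if and only if $\Pi(\nu,\cdot)$ has a root in $\mathbb N^m$. Replacing each unknown by a sum of four squares, we may assume that a root in $\mathbb Z^m$ exists if and only if one in $\mathbb N^m$ does.

Richardson [17] detects integers with $\sin\pi\omega$. If the sine were generated by its usual differential equation, a pseudo-solution could acquire a permanent phase error. We detect integers by resonance in a damped oscillator, which forgets past errors.

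**Lemma 3.** *Let $\mathcal K$ be recursively enumerable. There are a field $f$ satisfying Assumption ($f$) and an affine map $\nu\mapsto\xi^0(\nu)$ with rational coefficients and $\xi_1^0(\nu)=\frac34$ such that, for all sufficiently large integers $\nu$:*

(a) *the pair $(2\nu,\xi^0(\nu))$ is admissible;*

(b) *if $\nu\notin\mathcal K$, every pseudo-solution from this pair satisfies $\xi_1\ge\frac12$;*

(c) *if $\nu\in\mathcal K$, no pseudo-solution from this pair is defined on an unbounded interval.*

*Proof.* **Step 1: the field.** Put $\kappa=3m+6$. The real variables are $h=\xi_1$, $\lambda$ and $\gamma$. The complex variables, each counted as two real ones, are $Y$ and $\Omega_j,W_j$ for $0\le j\le m$. Write $\omega_j=\operatorname{Re}\Omega_j$.

Choose a polynomial $K\ge1$ with integer coefficients such that $\|\nabla\Pi\|\le K(\omega)$ on the cube of side $1$ centred at $\omega$. Set

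$$\Psi=(\omega_0-\lambda)^2+\Pi(\omega)^2+K(\omega)^2\sum_{j=0}^m\frac1{1+|W_j|^2}.$$

The field is given by

$$\begin{gathered}
h'=h(1-h)-\frac18-\frac1{1000\Psi},\qquad\lambda'=0,\qquad\gamma'=-\gamma^{\kappa+1},\qquad Y'=\mathrm i(3Y^2-Y),\\
\Omega_j'=(\gamma^\kappa+\mathrm i\gamma^{3j+5})\Omega_j,\qquad W_j'=(\mathrm i\omega_j-\gamma)W_j+Y.
\end{gathered}$$

It satisfies Assumption ($f$) with $\rho=\Psi\prod_j(1+|W_j|^2)$.

For $\omega\in\mathbb R$, $\gamma>0$ and $|E|\le2$, define

$$W^*(\omega,\gamma,E)=\sum_{l\ge0}\frac{3^{-l-1}E^l}{\gamma+\mathrm i(l-\omega)}.$$

The initial values are $h=\frac34$, $\lambda=\nu$, $\gamma=\frac1{100}$, $Y=\frac12$ and $\Omega_j=100$. Each $W_j$ starts at a fixed element of $\mathbb Q+\mathrm i\mathbb Q$ within distance $1$ of $W^*(100,\frac1{100},1)$.

**Step 2: estimates along a pseudo-solution.** Let $t_0=2\nu$. In this proof, $C$ is independent of $\nu$ and of the pseudo-solution. First, $|\lambda-\nu|\le1/t_0$. Also $h\le1$, since $h'<0$ near $h=1$.

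As long as $\gamma>0$ and $\epsilon(u):=e^{-u}\gamma^{-\kappa-1}\le\frac12$, we have

$$\kappa/2\le(\gamma^{-\kappa})'\le3\kappa/2. \tag{19}$$

Then $\gamma^{-\kappa}$ grows at most linearly, so $\epsilon(u)\le Ct_0^{-1}e^{-(u-u_0)/2}$. For large $\nu$, continuity shows that these estimates hold throughout. In particular, $\gamma$ decreases, and both $\sup\epsilon$ and $\int\epsilon$ are $O(1/\nu)$.

Put $U_j=\gamma\Omega_j$ and $E=3-1/Y$. They start at $1$ and satisfy

$$|U_j'-\mathrm i\gamma^{3j+5}U_j|\le\epsilon\gamma^\kappa(|U_j|+1),\qquad|E'-\mathrm iE|\le|3-E|^2e^{-u}.$$

For large $\nu$, their moduli therefore remain in $[\frac12,2]$, and $\frac15\le|Y|\le1$. It follows that

$$\frac1{2\gamma}\le|\Omega_j|\le\frac2\gamma,\qquad(\arg\Omega_j)'\ge\tfrac12\gamma^{3j+5},\qquad|\omega_j'|\le5\gamma^{3j+4}. \tag{20}$$

Since $Y=\sum_l3^{-l-1}E^l$, termwise differentiation gives

$$\mathrm iE\,\partial_EW^*=(\mathrm i\omega-\gamma)W^*+Y.$$

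Moreover, $|W^*|,|\partial_EW^*|\le\gamma^{-1}$ and $|\partial_\omega W^*|,|\partial_\gamma W^*|\le\gamma^{-2}$. Thus $r_j=W_j-W^*(\omega_j,\gamma,E)$ satisfies

$$|r_j'-(\mathrm i\omega_j-\gamma)r_j|\le\gamma^{-2}(5\gamma^4+2\gamma^{\kappa+1})+(25\gamma^{-1}+1)e^{-u}\le\gamma.$$

Hence $|r_j|'\le\gamma(1-|r_j|)$ almost everywhere, and

$$|W_j-W^*(\omega_j,\gamma,E)|\le1. \tag{21}$$

Altogether, $\|\xi\|\le\nu+C/\gamma$. As $\nu\le e^u/2$ and $e^{-u}/\gamma\le\epsilon(u)$, this proves (a).

**Step 3: the case $\nu\notin\mathcal K$.** Let $l\in\mathbb Z^{m+1}$ be nearest to $\omega=(\omega_0,\dots,\omega_m)$. The series gives $|\omega_j-l_j|\,|W^*(\omega_j,\gamma,E)|\le1$. By (21),

$$|\omega_j-l_j|^2(1+|W_j|^2)\le\tfrac14+\tfrac94<3.$$

If $\Psi\le\frac1{100}$ at some time, then

$$|\Pi(l)|\le|\Pi(\omega)|+K(\omega)\|\omega-l\|\le\frac{1+\sqrt3}{10}<1,\qquad|l_0-\nu|\le\frac12+\frac1{10}+\frac1{t_0}<1.$$

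This gives $\Pi(l)=0$ and $l_0=\nu$, which is impossible. Hence $\Psi>\frac1{100}$, and $h'\ge h(1-h)-\frac9{40}-\frac1{t_0}$. For large $\nu$, the right side is positive near $h=\frac12$. This proves (b).

**Step 4: the case $\nu\in\mathcal K$.** Let $l\in\mathbb N^{m+1}$ be a root of $\Pi$ with $l_0=\nu$. Suppose that a pseudo-solution exists on $[u_0,\infty)$. By (19), $\gamma\to0$.

Take $\bar u$ large, put $\bar\gamma=\gamma(\bar u)$, and let $I_{m+1}=[\bar u,\bar u+30\bar\gamma^{-3m-5}]$. By (19), $\gamma/\bar\gamma\to1$ uniformly on this interval as $\bar u\to\infty$.

We construct nested intervals $I_{m+1}\supset\dots\supset I_0$, with $I_j$ of length $30\bar\gamma^{-3j-2}$. On $I_{j+1}$, the angular speed of $\Omega_j$ is at least $\bar\gamma^{3j+5}/4$, so $\Omega_j$ makes a full turn. Its modulus exceeds $l_j$, hence $\omega_j=l_j$ at some time. Choose $I_j\subset I_{j+1}$ containing that time. By (20),

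$$|\omega_j-l_j|\le150\bar\gamma^2\le\gamma\quad\text{on }I_j.$$

On $I_0$, all these inequalities hold together. There the term of index $l_j$ in $W^*(\omega_j,\gamma,E)$ has modulus at least $6^{-l_j-1}/\gamma$, and the other terms have total modulus at most $2$. By (21), $\inf_{I_0}|W_j|\to\infty$ as $\bar u\to\infty$. Therefore

$$\limsup_{\bar u\to\infty}\ \sup_{I_0}\Psi\le t_0^{-2}.$$

If $t_0\ge100$ and $\bar u$ is large, then $\Psi\le\frac1{2000}$ and $h'\le-1$ on $I_0$. This interval has length greater than $1$, contradicting $0<h\le1$. □

### 5.2 Boundedness of the iterates

**Theorem 1.** *Let $\mathcal K\subset\mathbb N$ be recursively enumerable. There exist integers $n,N$, rational orthogonal projectors $A,B$ of $\mathbb R^{n\times n}$, and a pair $z(\nu)$ of $n\times n$ matrices with entries in $\mathbb Q[\nu,\nu^{-1}]$ with the following property.*

*Let $J$ be given by (1) with $w=\operatorname{diag}(1,\dots,1,0)$. For each of ABC-PFB, PAM and ALS, and each choice of step-sizes satisfying Assumption ($\tau$), there is $\nu_*$ such that, for every integer $\nu\ge\nu_*$ and every $z^0$ with $\|z^0-z(\nu)\|\le\nu^{-5N}$, the iterates are uniquely defined and:*

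(a) *if $\nu\in\mathcal K$, they converge to a global minimiser of $J$;*

(b) *if $\nu\notin\mathcal K$, then $\|z^k\|\to\infty$.*

*Proof.* Take $f$ from Lemma 3 and let $J$ be its associated objective. Set

$$q^0=(\log(2\nu),0,\xi^0(\nu)),\qquad z(\nu)=\Phi(q^0).$$

Here $p=\frac34(2\nu)^{-N}$, so $z^0-\Phi(q^0)=O(p^5)$. For large $\nu$, the point $z^0$ is thus attached to $q^0$, and Proposition 3 applies.

If $\nu\in\mathcal K$, Lemma 3(c) forces $u_\infty<\infty$, and Proposition 3(b) gives (a). If $\nu\notin\mathcal K$, Lemma 3(b) excludes $\xi_1(u_k)\to0$. Then $u_\infty=\infty$, and Proposition 3(a) gives (b). □

**Corollary 1.** *In Theorem 1, let $\mathcal K$ be the halting set, and fix a scheme.*

(a) *No algorithm decides, given $\nu\ge\nu_*$, whether the sequence started at $z(\nu)$ is bounded. The same holds for convergence and for the existence of a limit point.*

(b) *Suppose that the step-sizes are rational. No total computable function of $\nu$ bounds, for all convergent sequences in (a), the norm of the limit $z^\infty$. The same holds for the first $k$ such that $\|z^k-z^\infty\|\le1$.*

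*Proof.* Each property in (a) is equivalent to $\nu\in\mathcal K$.

For (b), note that the iterates are rational and computable. By Proposition 3(a), a convergent sequence satisfies $\sup_k\|z^k\|\le C\|z^\infty\|$, with an integer $C$ independent of $\nu$. Suppose that $b(\nu)$ is a computable bound on $\|z^\infty\|$. Then, for $\nu\ge\nu_*$, we have $\nu\notin\mathcal K$ if and only if some iterate has norm greater than $Cb(\nu)$. The complement of $\mathcal K$ would be recursively enumerable, which is false.

A computable bound $k(\nu)$ on the first index would give the computable bound $1+\max_{k\le k(\nu)}\|z^k\|$ on $\|z^\infty\|$. □

Thus the approach of bounded iterates to their limit set, stated in [15, Proposition 6], has no rate computable from the starting point.

## 6 The threshold for bounded iterates

*Remark 1.* Compactness of the level sets below $s$ is asserted in [15, Theorem 1], but it needs a further hypothesis. For the scalar objective $\frac12y^2+\frac12(xy-1)^2$, one has $s=\frac12$, while the value at $(t,1/t)$ tends to $0$. We therefore prove compactness directly for the objective below.

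**Theorem 2.** *Let $\mathcal K\subset\mathbb N$ be recursively enumerable. There are an objective $\widehat J$ of the form (1), with rational data and threshold $s$, and rational points $\hat z(\nu)$ computable from $\nu$, such that:*

(a) *$\min\widehat J<s$, and $\operatorname{lev}_{\le r}\widehat J$ is compact for every $r<s$;*

(b) *$\widehat J(\hat z(\nu))$ decreases strictly to $s$ as $\nu\to\infty$;*

(c) *for every scheme and all sufficiently large $\nu$, the iterates from $\hat z(\nu)$ are uniquely defined; they converge if $\nu\in\mathcal K$ and tend to infinity otherwise.*

*In particular, every sequence with initial value below $s$ is bounded. If $\mathcal K$ is the halting set, then for each $\varepsilon>0$, boundedness is undecidable among rational starting points with values in $(s,s+\varepsilon)$.*

*Proof.* Start from the objective $J$ of Theorem 1. Let $A_0$ and $B_0$ be the orthogonal projectors of $\mathbb R^{n^2\times n^2}$ with null-spaces $\{x\otimes I\mid Ax=0\}$ and $\{y\otimes I\mid By=0\}$. Put $\mathbf e=\sum_ie_i\otimes e_i$, where $(e_i)$ is the canonical basis of $\mathbb R^n$. Then

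$$\|\mathbf e\|^2=n,\qquad\|(x\otimes I)\mathbf e\|=\|\mathbf e^{\mathrm T}(x\otimes I)\|=\|x\|.$$

The new factors are $\binom{X}{a}$ and $(Y\ \ b)$, where $X,Y$ are $n^2\times n^2$, $a$ is a row and $b$ is a column. Denote by $a^\perp,b^\perp$ the components orthogonal to $\mathbf e$. With $c=2n$ and $\mu=4nc$, define

$$\begin{aligned}
\widehat J={}&\tfrac12\big(\|A_0X\|^2+\|a\|^2+\mu^2\|a^\perp\|^2\big)+\tfrac12\big(\|B_0Y\|^2+\|b\|^2+\mu^2\|b^\perp\|^2\big)\\
&+\tfrac12\big(\|XY-w\otimes I\|^2+\|Xb\|^2+\|aY\|^2+(ab-c)^2\big).
\end{aligned}$$

This has the form (1), with data matrix $\operatorname{diag}(w\otimes I,c)$. The regularisers vanish only if $a=0$ and $b=0$. By (5), $s=c^2/2$.

(a) At $X=Y=0$ and $a^{\mathrm T}=b=\mathbf e$, the value is $n^2+n/2<s$.

Now suppose that $\widehat J\le r<s$. Then $\|a\|$, $\|b\|$, $\|A_0X\|$ and $\|Xb\|$ are at most $c$. Moreover $ab\ge c-\sqrt{2r}>0$, so $\|a\|$ and $\|b\|$ are bounded away from zero. Expanding $(ab-c)^2$ gives

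$$\|a\|^2+\mu^2\|b^\perp\|^2\le2c\,ab\le\|a\|^2+c^2\|b\|^2.$$

Thus $\|b^\perp\|\le\|b\|/(4n)$. Write $X=x\otimes I+A_0X$. Then

$$c+c^2\ge\|(x\otimes I)b\|\ge\Big(\frac1{2\sqrt n}-\frac1{4n}\Big)\|x\|\,\|b\|.$$

This bounds $X$, and $Y$ is bounded in the same way. The level set is closed, hence compact.

(b) and (c) Let $\hat z(\nu)$ be the image of $z(\nu)$ under the embedding $X=x\otimes I$, $Y=y\otimes I$, $a=0$, $b=0$. On the image of this embedding, $\widehat J=s+nJ$. Hence (5) gives (b).

The new regularising operators have norm at least $1$, so step-sizes admissible for $\widehat J$ are admissible for $J$. We have $A_0(x\otimes I)=(Ax)\otimes I$, and likewise for $B_0$. The embedding therefore carries solutions of (3) for $J$ to solutions of (3) for $\widehat J$.

These solutions are unique for the proximal schemes. For ALS, a null direction of the first subproblem must have $\dot a=0$ and $\dot X=\dot x\otimes I$, with $A\dot x=0$ and $\dot xy=0$. It is zero by uniqueness for $J$. The second subproblem is treated in the same way. Theorem 1 now gives (c). □

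*Remark 2.* For other objectives, undecidability already occurs below the threshold. Add one row and one column to each factor in Theorem 1, penalise every new entry by half its square, and use the data matrix $\operatorname{diag}(w,2)$. Then $s=2$. Since $(1,1)$ is a critical point of $\frac12a^2+\frac12b^2+\frac12(ab-2)^2$, the pairs $(\operatorname{diag}(x^k,1),\operatorname{diag}(y^k,1))$ solve (3), uniquely as above. Their initial values $\frac32+J(z(\nu))$ are below $s$ for large $\nu$.
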